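# Anti-concentration for Simes-type boundaries and the critical slope of bootstrap FDP control

Claude

*Autonomous unpublished manuscript*

## Abstract

Davenport, Thirion and Neuvial (2022) obtain post hoc bounds on the False Discovery Proportion (FDP) in the linear model by calibrating $p$-value thresholds with the residual bootstrap. Their theory keeps the number $m$ of hypotheses fixed. We prove a Gaussian inequality that allows it to grow.

Consider $d$ two-sided $p$-values from a centred Gaussian vector with unit variances and arbitrary correlations, and non-decreasing thresholds with increments at most $(1-\eta)/d$. The probability that the ordered statistics cross or miss the thresholds by a margin of at most $\varepsilon$ is bounded by $\varepsilon^{1/15}$ times a power of $C\log(2d/\varepsilon)/\eta$. In particular, the Simes statistic cannot concentrate at a point bounded away from one.

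For i.i.d. sub-Gaussian noise and designs with small leverage, we deduce that the bootstrap controls the joint error rate of such thresholds with up to $\exp(n^c)$ arbitrarily dependent hypotheses, for a small $c>0$. The calibrated thresholds do not have to be deflated. The restriction on the increments is sharp: for every $s>1$ there are thresholds with increments at most $s/m$ whose asymptotic error rate is at least nearly twice the nominal level.

## 1 Introduction

In brain imaging and genomics one linear model is fitted at each of many voxels or genes, and the interesting subsets are chosen after looking at the results. Post hoc inference (Genovese and Wasserman, 2006; Goeman and Solari, 2011) permits this by bounding the number of false discoveries in all subsets at once. Blanchard et al. (2020) derive such bounds from control of the joint error rate. This is the probability that, for some $k$, the $k$th smallest null $p$-value falls below a threshold $t_k$. The usual choice is the linear template $t_k=\lambda k/m$ of Simes (1986).

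Davenport et al. (2022) choose $\lambda$ with the residual bootstrap, which accommodates nuisance covariates and several contrasts. They prove validity for every template when $m$ is fixed and the number of subjects $n$ tends to infinity. Their applications are in a different regime: the transcriptomic study has 135 subjects and 12,531 genes. We ask whether the same procedure can be justified when $m$ is much larger than $n$, with no condition on the dependence.

Their proof uses continuity of the distribution function of the calibration statistic under the Gaussian limit. When $m$ grows, this continuity has to be made quantitative. For a maximum, Nazarov's (2003) inequality and the related bounds of Chernozhukov et al. (2015) do so, and they underlie the high-dimensional bootstrap (Chernozhukov et al., 2013, 2017).

The known extensions do not cover a boundary involving all ranks. Kozbur (2021) treats the $k$th largest coordinate with a bound proportional to $k$. Ding et al. (2025) obtain a bootstrap error of order $k^2(\log^5(mn)/n)^{1/4}$ for that coordinate, and Song and Feng (2026) give asymptotic expansions. Giessing (2023) studies one order statistic through its variance, and Shen (2027) studies its distance from the maximum. For the two-sided Simes statistic $S$, Wei (2026) proves $\mathbb P(S\le\lambda)\le e\lambda$ under every Gaussian correlation. That inequality controls the lower tail but does not exclude a near-atom at the quantile being estimated.

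Our main result, Theorem 3.1, is an anti-concentration inequality for all ranks together, with polylogarithmic dependence on the dimension. It holds for two-sided tests and every correlation matrix, provided that the thresholds increase more slowly than uniform order statistics do. We know of no earlier bound of this kind.

Under the same condition, and for sub-Gaussian noise and small leverage, we deduce error bounds for the residual bootstrap (Theorem 3.4) and control of the joint error rate (Theorems 4.1 and 4.2). Theorem 4.3 shows that slightly steeper thresholds can invalidate the bootstrap, already for Gaussian noise and $m=n^2$. Thus in high dimensions the template affects validity as well as power. Proofs are given in the Appendix.

## 2 Notation and general framework

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\phi_s$ for the $N(0,s^2)$ density, and $Q(u)=2(1-\Phi(u))$. We will use the standard bounds
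$$3/4\le-(\log Q)'(u)\le u+1,\qquad u\ge0. \tag{1}$$

### 2.1 Linear model framework

At each point $v$ of a finite set $\mathcal V$ we observe
$$Y(v)=X\beta(v)+E(v),\qquad E(v)=(E_1(v),\dots,E_n(v))^T.$$
Given non-zero contrasts $c_1,\dots,c_L\in\mathbb R^p$, we test the $m=L|\mathcal V|$ hypotheses $c_l^T\beta(v)=0$. Let $\mathcal H$ be the set of pairs $(l,v)$, let $\mathcal N$ be the subset of true hypotheses, and put $\pi_0=|\mathcal N|/m$. We suppose that $\mathcal N$ is non-empty, since otherwise no error can occur.

With $\hat\beta$ the least squares estimator and $\hat\sigma^2$ the unbiased variance estimator, the test statistics are
$$T_l(v)=\frac{c_l^T\hat\beta(v)}{\hat\sigma(v)\sqrt{c_l^T(X^TX)^{-1}c_l}}.$$
Two-sided $p$-values $p_l(v)$ are computed from the $t$-distribution with $n-p$ degrees of freedom. For $H\subset\mathcal H$, let $p_{(k:H)}(T)$ be the $k$th smallest of those indexed by $H$. A statistic with zero denominator is set to zero.

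### 2.2 Bounds on the False Discovery Proportion

A template family consists of continuous, strictly increasing functions $t_1,\dots,t_K$ on $[0,1]$ that vanish at zero. Its calibration statistic is
$$f_H(T)=\inf\{\lambda\in[0,1]:p_{(k:H)}(T)\le t_k(\lambda)\text{ for some }k\le K\wedge|H|\},$$
where $\inf\emptyset=\infty$. The joint error rate of a possibly random $\lambda$ is $\mathbb P(f_{\mathcal N}(T)\le\lambda)$.

Following Blanchard et al. (2020), put $R_k(\lambda)=\{(l,v):p_l(v)\le t_k(\lambda)\}$ and
$$\overline V_\lambda(H)=\min_{k\le K}\big(|H\setminus R_k(\lambda)|+k-1\big)\wedge|H|.$$
If $f_{\mathcal N}(T)>\lambda$, each $R_k(\lambda)$ contains at most $k-1$ true hypotheses. In that case
$$|H\cap\mathcal N|\le\overline V_\lambda(H)\quad\text{for all }H\subset\mathcal H. \tag{2}$$

### 2.3 Boundaries and their slope

**Definition 2.1.** A **boundary** is a sequence $t$ with $0=t_0<t_1\le\dots\le t_K$. Its **slope** in dimension $d$ is
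$$s_d(t)=d\max_{1\le k\le K}(t_k-t_{k-1}).$$
If $s_d(t)\le1$, the **margin** of $z\in\mathbb R^d$ is
$$M_t(z)=\max_{k\le K\wedge d}\big(|z|_{(k)}-Q^{-1}(t_k)\big),$$
where $|z|_{(k)}$ is the $k$th largest absolute coordinate.

The ordered $p$-values $Q(|z_j|)$ cross the boundary exactly when $M_t(z)\ge0$. The linear template has slope $\pi_0\lambda$ in dimension $|\mathcal N|$.

## 3 Bootstrapping in the linear model

### 3.1 Bootstrapping

We use the scheme of Davenport et al. (2022). Let $\hat E=Y-X\hat\beta$. For $b=1,\dots,B$, draw fields $E_1^b,\dots,E_n^b$ with replacement from $\hat E_1,\dots,\hat E_n$. Let $\hat\sigma^b(v)^2$ be their empirical variance at $v$, with divisor $n$, and set
$$T_l^b(v)=\frac{c_l^T(X^TX)^{-1}X^TE^b(v)}{\hat\sigma^b(v)\sqrt{c_l^T(X^TX)^{-1}c_l}}.$$
We write $\mathbb P^*$ for probability conditional on the data.

### 3.2 Anti-concentration

**Theorem 3.1.** *There is a universal constant $C_0$ with the following property. Let $Z\in\mathbb R^d$ be centred Gaussian with unit variances and any, possibly singular, correlation matrix. Let $\eta,\varepsilon\in(0,1)$, let $t$ be a boundary with $s_d(t)\le1-\eta$, and put $\Lambda=C_0\eta^{-1}\log(2d/\varepsilon)$. Then*
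$$\mathbb P\big(|M_t(Z)|\le\varepsilon\big)\le\Lambda^{30}\varepsilon^{1/15}.$$
*If $t_K\le0.3$, the exponent $1/15$ can be replaced by $1/2$.*

Taking $t_k=\lambda k/d$ and using (1) gives the following consequence.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $S=\min_{k\le d}dQ(|Z|_{(k)})/k$ be the Simes statistic. For $0<\lambda\le1-\eta$,*
$$\mathbb P(\lambda e^{-\varepsilon/2}\le S\le\lambda)\le\Lambda^{30}\varepsilon^{1/15},$$
*with exponent $1/2$ when $\lambda\le0.3$.*

The set $\{M_t\le0\}$ is in general not convex, so the arguments used for maxima do not apply. We instead reveal part of the Gaussian vector and use it to choose a direction in which to translate the rest. During the translation we raise a barrier at constant speed. The direction is chosen so that the barrier overtakes coordinates at little more than the rate predicted by the normal density. A boundary of slope below one lowers its required count faster than this, so a near tie turns into a clear crossing. Near ties therefore occupy only a small part of the path.

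**Remark 3.3.** Corollary 3.2 does not extend to $\lambda=1$. Let all correlations equal $1/2$, and condition on the standardized common factor taking a value $z$ with $z^2\le1/2$. The $p$-values are then i.i.d., and the density of $|Z_j|$ relative to the half-normal is proportional to $\cosh(\sqrt2xz)e^{-x^2/2}$, which decreases to zero. Their distribution function $G$ thus satisfies $G(x)\le x$ and $G(x)/x\to0$ as $x\to0$. Simes' equality for independent $p$-values, applied near zero, and the Glivenko–Cantelli theorem elsewhere give $S\to1$ in conditional probability.

### 3.3 Convergence results

**Assumption 1.**

a) The design $X$ is non-random, has rank $p<n$, and contains the constant vector in its column space.

b) The fields $E_1,\dots,E_n$ are i.i.d. with mean zero and variances $\sigma(v)^2>0$. For some constant $C_E$ and every $v$, $\mathbb E\exp\{E_1(v)^2/(C_E\sigma(v)^2)\}\le2$.

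Nothing is assumed about the dependence between points of $\mathcal V$. Let $h$ be the largest diagonal entry of $P=X(X^TX)^{-1}X^T$, and define
$$\Delta=\Big(\frac{C\log(mn)}{\eta}\Big)^{C}(L^2h)^c. \tag{3}$$
Here $C$ is sufficiently large and $c>0$ sufficiently small, depending only on $C_E$. If $L$ and $\eta$ are fixed and $h\le n^{-a}$ for some $a>0$, then $\Delta\to0$ whenever $\log m$ is at most a sufficiently small power of $n$.

Let $a_l$ be the unit vector in the direction of $X(X^TX)^{-1}c_l$. Let $Z_{\mathcal N}$ be the centred Gaussian vector indexed by $\mathcal N$ with covariances $\langle a_l,a_{l'}\rangle\operatorname{corr}(E_1(v),E_1(v'))$. Write $\Pi(t)=\mathbb P(M_t(Z_{\mathcal N})\ge0)$.

**Theorem 3.4.** *Suppose that Assumption 1 holds and let $\eta\in(0,1)$. For every boundary $t$ with $s_{|\mathcal N|}(t)\le1-\eta$,*
$$\big|\mathbb P\big(p_{(k:\mathcal N)}(T)\le t_k\text{ for some }k\big)-\Pi(t)\big|\le\Delta.$$
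*With probability at least $1-\Delta$, simultaneously for all these boundaries,*
$$\big|\mathbb P^*\big(p_{(k:\mathcal N)}(T^b)\le t_k\text{ for some }k\big)-\Pi(t)\big|\le\Delta.$$

The same boundary appears on both sides of each comparison, which is what Theorem 3.1 makes possible.

## 4 Joint error rate control in the linear model

### 4.1 Joint error rate control

Fix $\alpha\in(0,1)$ and a calibration range $[0,\bar\lambda]$ with $0<\bar\lambda\le1$. Let $\lambda^*(H)$ be the minimum of $\bar\lambda$ and the $\lceil\alpha B\rceil$th smallest of $f_H(T^1),\dots,f_H(T^B)$.

**Assumption 2.** For some $\eta\in(0,1)$ and all $0<\lambda\le\bar\lambda$, the sequence $t(\lambda)$ is a boundary with $s_{|\mathcal N|}(t(\lambda))\le1-\eta$.

For the linear template this says that $\pi_0\bar\lambda\le1-\eta$. It holds with $\bar\lambda=0.99$ and $\eta=0.01$ whatever $\mathcal N$ may be. The procedure then agrees with that of Davenport et al. (2022) unless their calibrated value exceeds $0.99$; in their transcriptomic study it is $0.22$.

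**Theorem 4.1.** *Under Assumptions 1 and 2, for every $B$ and every $H$ with $\mathcal N\subset H\subset\mathcal H$,*
$$\mathbb P\big(f_{\mathcal N}(T)\le\lambda^*(H)\big)\le\frac{\lceil\alpha B\rceil}{B+1}+3\Delta.$$
*If the range contains the Gaussian $\alpha$-quantile, meaning that $\Pi(t(\bar\lambda))\ge\alpha$, then also*
$$\big|\mathbb P\big(f_{\mathcal N}(T)\le\lambda^*(\mathcal N)\big)-\alpha\big|\le B^{-1/2}+3\Delta.$$

Under the global null, the second statement gives asymptotically exact level for the single-step procedure.

### 4.2 Bootstrap step-down procedure

The step-down algorithm of Davenport et al. (2022) starts from $H_0=\mathcal H$ and iterates
$$H_j=\{(l,v):p_l(v)\ge t_1(\lambda^*(H_{j-1}))\}.$$
These sets decrease, and we denote their limit by $\hat H$.

**Theorem 4.2.** *Under Assumptions 1 and 2, let $\hat\lambda$ be either $\lambda^*(\mathcal H)$ or $\lambda^*(\hat H)$. Then*
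$$\mathbb P\big(|H\cap\mathcal N|\le\overline V_{\hat\lambda}(H)\text{ for all }H\subset\mathcal H\big)\ge1-\frac{\lceil\alpha B\rceil}{B+1}-3\Delta.$$

### 4.3 Steeper templates

**Theorem 4.3.** *Let $s>1$, $0<\alpha<1/2$ and $\alpha<\tau<2\alpha$. There are one-sample models with Gaussian noise, $m=n^2$ and $\mathcal N=\mathcal H$, and template families with $s_m(t(\lambda))\le s$ for all $\lambda\in(0,1]$, such that with $\bar\lambda=1$*
$$\liminf_{n,B\to\infty}\mathbb P\big(f_{\mathcal H}(T)\le\lambda^*(\mathcal H)\big)\ge\tau.$$

In this example the calibration statistic has an asymptotic atom of mass $\tau$. The bootstrap spreads the atom symmetrically on the scale $n^{-1/2}$. Its $\alpha$-quantile lies just above the atom, and so the whole mass $\tau$ is rejected.

## 5 Discussion

In fixed dimension every template can be calibrated by the residual bootstrap. In high dimension, under Assumption 1, a slope bounded below one guarantees validity for all dependence structures, and no bound above one does. The linear template with $\bar\lambda<1$ lies on the valid side.

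The exponents in Theorem 3.1 and in (3) have not been optimized, and the bounds are not numerically informative at the sample sizes of current studies. We have not determined the best growth rate of $m$, nor whether the bootstrap is valid at slope exactly one. Our treatment of large $p$-value thresholds uses the symmetry of two-sided tests. In view of Wei (2026), it is natural to ask whether Corollary 3.2 has a version with no dependence on $d$.

## A Proof of Theorem 3.1

The notation of this appendix is local to it. We may assume that $K\le d$ and $\Lambda^{30}\varepsilon^{1/2}\le1$. Write $u_k=Q^{-1}(t_k)$. Since $t_k\le1-\eta$ and $1-Q(u)\le u$, we have $u_k\ge\eta$. Put
$$\ell=\sqrt{2\log(2d/\varepsilon)},\qquad g(u)=2d\phi(u),\qquad\tilde\phi_s(x)=\phi_s(x)1[|x|\le\ell s].$$
Any $d$ centred normal variables with variances at most one are all bounded by $\ell$ in absolute value, outside an event of probability $\varepsilon$. Numerical inequalities below hold for large $C_0$ because $1\le\ell^2=2\eta\Lambda/C_0$.

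Write $Z_j=\langle\theta_j,G\rangle$, with unit vectors $\theta_j\in\mathbb R^d$ and a standard Gaussian vector $G$. We use the signed index set $J=\{\pm1,\dots,\pm d\}$, with $\theta_{-j}=-\theta_j$. A vector $z\in\mathbb R^d$ is extended to $J$ by $z_{-j}=-z_j$. For $u>0$ let
$$N_z(u)=|\{j\in J:z_j\ge u\}|.$$
For an interval $U\subset[\eta,\ell+2]$ let
$$A_U=\{z:M_t(z)\le\varepsilon,\text{ and }|z|_{(k)}\ge u_k-\varepsilon\text{ for some }k\text{ with }u_k\in U\}.$$
If a family of such intervals covers all the $u_k\le\ell+1$, then
$$\mathbb P(|M_t(Z)|\le\varepsilon)\le\varepsilon+\sum_U\mathbb P(Z\in A_U). \tag{4}$$

### A.1 Three lemmas

The first lemma removes large correlations by projection. Related devices are principal factor approximation (Fan et al., 2012) and correlation rounding (Raghavendra and Tan, 2012).

For $I\subset J$, let $P_I$ be the orthogonal projection onto the span of $\{\theta_i:i\in I\}$. Put $\theta_j^I=\theta_j-P_I\theta_j$ and $\sigma_j=|\theta_j^I|$. Call $j$ **free** if $\sigma_j\ge1/\Lambda$, and **rigid** otherwise.

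**Lemma A.1.** *For $\mathcal C\subset J$ and $D>0$ there is $I\subset\mathcal C$ with $|I|\le|\mathcal C|/D$ such that, for every free $i\in\mathcal C$,*
$$\sum_{j\in\mathcal C\text{ free}}\Big(\frac{\langle\theta_i^I,\theta_j^I\rangle}{\sigma_i\sigma_j}\Big)^2\le\Lambda^2D.$$

*Proof.* Start with $I=\emptyset$. While some $i\in\mathcal C$ satisfies $\sum_{j\in\mathcal C}\langle\theta_i^I,\theta_j^I\rangle^2>D\sigma_i^2$, add it to $I$. Each step decreases $\sum_{j\in\mathcal C}\sigma_j^2$, initially equal to $|\mathcal C|$, by more than $D$. The stated inequality holds when the process stops. ∎

The second lemma gives relative concentration for counts in very short intervals. The colouring step follows Janson (2004).

**Lemma A.2.** *Let $(\xi_j)$ be finitely many jointly Gaussian standard normal variables with $\sum_j\operatorname{corr}(\xi_i,\xi_j)^2\le D$ for every $i$. Let $X=\sum_j1[\xi_j\in I_j]$, where the $I_j\subset[-\ell,\ell]$ are Borel sets. For $0<\gamma\le1$,*
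$$\mathbb P\big(|X-\mathbb EX|>\gamma\,\mathbb EX+\Lambda^8\gamma^{-5}D\big)\le\varepsilon^{10}.$$

*Proof.* Let $q$ be the smallest even integer that is at least $10\log(1/\varepsilon)$, and let $r=(\gamma/(20q\ell))^2$. Join two distinct indices if their absolute correlation exceeds $r$. Degrees are at most $(D-1)/r^2$, so the graph has a proper colouring with at most $D/r^2$ colours.

Consider at most $q$ indices of one colour. Their correlation matrix minus $(1-qr)\mathrm{Id}$ is diagonally dominant, hence positive semidefinite. These variables can therefore be represented as
$$\xi_j=\sqrt{qr}\,\omega_j+\sqrt{1-qr}\,\zeta_j,$$
where the $\omega_j$ are jointly Gaussian standard normals, and the $\zeta_j$ are i.i.d. standard normals independent of $\omega$.

Let $K_a(x,y)$ be the density of a standard bivariate normal law with correlation $a$, relative to the product of its marginals. The Gaussian noise operator with correlation $q^{-1/2}$ is a contraction from $L^2$ to $L^q$ (Nelson, 1973), and it maps $K_a(x,\cdot)$ to $K_{a/\sqrt q}(x,\cdot)$. With $a=q\sqrt r=\gamma/(20\ell)$ and $|x|\le\ell$, this gives
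$$\|K_{\sqrt{qr}}(x,\cdot)-1\|_q^2\le\|K_a(x,\cdot)-1\|_2^2=\frac{e^{a^2x^2/(1+a^2)}}{\sqrt{1-a^4}}-1\le\frac{\gamma^2}{100}.$$
Put $p_j=\mathbb P(\xi_j\in I_j)$ and $X_j=1[\xi_j\in I_j]-p_j$. Integrating over $I_j$ against $\phi$ gives $\|\mathbb E(X_j\mid\omega)\|_q\le\gamma p_j/10$. For $k\ge2$ we have $|X_j|^k\le1[\xi_j\in I_j]+p_j$, and so $\|\mathbb E(X_j^k\mid\omega)\|_q\le3p_j$.

Let $\mu$ be the sum of the $p_j$ over one colour. Expand the $q$th moment of the sum of the $X_j$ of that colour, grouping terms by their partition of the $q$ factors into equal indices. Apply conditional independence and Hölder's inequality to each term. A partition with $s$ singletons has at most $(q-s)/2$ other blocks, and there are at most $\binom qsq^{q-s}$ such partitions. Hence
$$\Big\|\sum_jX_j\Big\|_q\le\frac{\gamma\mu}{10}+q\big(1+\sqrt{3\mu}\big)\le\frac{\gamma\mu}5+\frac{9q^2}\gamma.$$
Summing over colours gives $\|X-\mathbb EX\|_q\le\gamma\mathbb EX/5+9q^2D/(\gamma r^2)$. By Markov's inequality, a deviation exceeding $e$ times this bound has probability at most $e^{-q}$. Since $q\le7\ell^2$, the result follows. ∎

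The third lemma will supply the direction of translation. Its proof multiplies likelihood ratios, in the manner of a test martingale (Ville, 1939).

**Lemma A.3.** *Let $\Gamma$ be a standard Gaussian vector in a Euclidean space. For finitely many $j$, let $F_j$ be a univariate normal density composed with an affine function, and let $w_j$ be a non-negative function. Suppose that*
$$\sum_jw_j(a)\int F_j\,dN(a,V)\le1\quad\text{for all }a\text{ and all }0\prec V\preceq\mathrm{Id},$$
*and that $\sum_jw_j(a)\sup F_j\le A$ for $|a|\le R$, where $A\ge1$. Let $\vartheta>0$ and $r\in\mathbb N$. There is a finite non-random set of points with $|a|\le R$ such that one of them satisfies*
$$\sum_jw_j(a)F_j(\Gamma)\le1+2\vartheta,$$
*outside an event of probability at most $(1+\vartheta)^{-r}+r\vartheta^{-1}A^re^{-R^2/2}$.*

*Proof.* For a word $\mathbf j=(j_1,\dots,j_i)$ put $F_{\mathbf j}=\prod_kF_{j_k}$. Tilting the law of $\Gamma$ by $F_{\mathbf j}$ gives a normal law $N(a_{\mathbf j},V_{\mathbf j})$ with $V_{\mathbf j}\preceq\mathrm{Id}$. The half-space $\{x:\langle x,a_{\mathbf j}\rangle\ge|a_{\mathbf j}|^2\}$ has tilted probability $1/2$ when $a_{\mathbf j}\ne0$. Comparing with its original probability gives
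$$\mathbb EF_{\mathbf j}(\Gamma)\le e^{-|a_{\mathbf j}|^2/2}\sup F_{\mathbf j}. \tag{5}$$

Put $w_{\mathbf j}=\prod_kw_{j_k}(a_{(j_1,\dots,j_{k-1})})$. Call a word alive if all its prefixes, including itself, have $|a|\le R$. Our finite set consists of the points $a_{\mathbf j}$ of alive words of length less than $r$.

Let $S_i$ be the sum of $w_{\mathbf j}F_{\mathbf j}(\Gamma)$ over alive words of length $i$, so that $S_0=1$. Let $S_i'$ be the same sum over words of length $i$ that cease to be alive at their last letter. The first hypothesis gives $\mathbb ES_{i+1}\le\mathbb ES_i\le1$. The second hypothesis and (5) give $\mathbb ES_i'\le A^ie^{-R^2/2}$.

If no point of the finite set has the required property, then $S_{i+1}+S_{i+1}'\ge(1+2\vartheta)S_i$ for all $i<r$. If also $S_1',\dots,S_r'\le\vartheta$, induction gives $S_r\ge(1+\vartheta)^r$. Markov's inequality, applied to $S_r$ and to each $S_i'$, completes the proof. ∎

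### A.2 Translating the Gaussian vector

**Proposition A.4.** *Let $\gamma,\kappa\in(0,1]$, $0<\rho\le\Lambda^{-2}$ and $\delta=\rho/(2\ell)$. Let $U^+$ be the closed $\rho$-neighbourhood of an interval $U\subset[\eta,\ell+2]$. Suppose that*
$$Z_j=y_j+s_j\xi_j+\delta\langle\theta_j,G_2\rangle,\qquad j\in J.$$
*Here $y\in\mathbb R^d$ and $s_j=s_{-j}\ge0$ are non-random, $\xi\in\mathbb R^d$ is centred Gaussian with unit variances, and $G_2$ is an independent standard Gaussian vector. Let $\mathbf e\in\mathbb R^d$, put $v_j=\langle\theta_j,\mathbf e\rangle$, and let $\mathcal S\subset\{j\in J:s_j>0\}$. Assume the following.*

*(a) For every $i\in\mathcal S$, $\sum_{j\in\mathcal S}\operatorname{corr}(\xi_i,\xi_j)^2\le\Lambda^{-8}\gamma^5\varepsilon\min_{U^+}g$.*

*(b) Every $j\notin\mathcal S$ with $v_j<\kappa$ satisfies $\operatorname{dist}(y_j,U^+)>\ell s_j+\rho$.*

*(c) For all $u\in U^+$ and all $x\in\mathbb R^d$ with $\|x-y\|_\infty\le\rho$,*
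$$\sum_{j\in\mathcal S}\big(\kappa-v_j+\gamma|\kappa-v_j|\big)\tilde\phi_{s_j}(u-x_j)\le(1+\eta/4)\kappa g(u).$$

*Then $\mathbb P(Z\in A_U)\le\Lambda\varepsilon(1+|\mathbf e|)/(\kappa\rho)$.*

*Proof.* Put $h_0=12\varepsilon/\eta$, and let $n_0$ be the integer part of
$$\frac{\kappa\delta}{\ell h_0(1+|\mathbf e|)}=\frac{C_0\kappa\rho}{48\Lambda\varepsilon(1+|\mathbf e|)}.$$
The claim is trivial if $n_0=0$. Otherwise $n_0\le1/\varepsilon$ and $4\varepsilon\le\rho$, and it suffices to prove the bound $20/n_0$. For $0\le i<n_0$ set $\tau_i=ih_0/\kappa$ and $Z^i=Z+\tau_iv$. Both $\tau_i|\mathbf e|$ and $\kappa\tau_i$ are at most $\delta/\ell\le\rho/2$.

*Step 1: counts above a moving barrier.* Condition on a value of $G_2$ with $\max_j|\langle\theta_j,G_2\rangle|\le\ell$. Fix $i<i'$ and a point $u\in\varepsilon\mathbb Z$ within $2\varepsilon$ of $U$. For $\tau\in[\tau_i,\tau_{i'}]$ put
$$x_j(\tau)=y_j+\delta\langle\theta_j,G_2\rangle+\tau v_j,\qquad u(\tau)=u+\kappa(\tau-\tau_i).$$
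Then $\|x(\tau)-y\|_\infty\le\rho$ and $u(\tau)\in U^+$. The barrier rises by $H=\kappa(\tau_{i'}-\tau_i)\ge h_0$.

Call $j$ lost if $Z_j^i\ge u$ and $Z_j^{i'}<u+H$, and gained if both inequalities fail. A lost index has $v_j<\kappa$, and $x_j(\tau)+s_j\xi_j=u(\tau)$ for some $\tau$. By (b), all lost indices belong to $\mathcal S$ when $\|\xi\|_\infty\le\ell$.

Let $X^-$ and $X^+$ count the lost and gained $j\in\mathcal S$ with $|\xi_j|\le\ell$. A change of variables gives
$$\mathbb EX^-=\int_{\tau_i}^{\tau_{i'}}\sum_{j\in\mathcal S}(\kappa-v_j)_+\,\tilde\phi_{s_j}(u(\tau)-x_j(\tau))\,d\tau,$$
and the same formula holds for $\mathbb EX^+$ with $(v_j-\kappa)_+$. Apply Lemma A.2 with (a), and then use (c) and the monotonicity of $g$. Outside probability $2\varepsilon^{10}$,
$$X^--X^+\le(1+\gamma)\mathbb EX^--(1-\gamma)\mathbb EX^++2\varepsilon g(u)\le(1+\eta/2)Hg(u).$$
There are at most $\varepsilon^{-4}$ triples $(i,i',u)$. Thus, outside an event of unconditional probability $3\varepsilon$, all of them satisfy
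$$N_{Z^{i'}}(u+H)\ge N_{Z^i}(u)-(1+\eta/2)Hg(u). \tag{6}$$

*Step 2: at most one $Z^i$ lies in $A_U$.* Suppose that (6) holds and that $Z^i\in A_U$, with $k$ as in the definition of $A_U$. Choose $u\in\varepsilon\mathbb Z\cap[u_k-2\varepsilon,u_k-\varepsilon]$, so that $N_{Z^i}(u)\ge k$. For $i'>i$, (6) gives
$$N_{Z^{i'}}(u+H)\ge k':=k-\lfloor(1+\eta/2)Hg(u)\rfloor.$$
Set $t_{k'}=0$ if $k'\le0$. The slope condition yields
$$d\,t_{k'}\ge dQ(u+2\varepsilon)-(1-\eta/2)Hg(u).$$
On the other hand, $g(u+H)/g(u)\ge1-(\ell+3)\rho\ge1-\eta/4$, so
$$dQ(u+2\varepsilon)-dQ(u+H-\varepsilon)\ge(H-3\varepsilon)g(u+H)\ge(1-\eta/4)^2Hg(u).$$
Therefore $t_{k'}>Q(u+H-\varepsilon)>0$. It follows that $k'\ge1$ and $u_{k'}<u+H-\varepsilon$. Hence $M_t(Z^{i'})>\varepsilon$ and $Z^{i'}\notin A_U$. We conclude that
$$\sum_{i<n_0}\mathbb P(Z^i\in A_U)\le1+3n_0\varepsilon\le4.$$

*Step 3: change of measure.* The vector $Z^i$ is obtained by shifting $G_2$ by $a=\tau_i\mathbf e/\delta$, where $|a|\le1/\ell$. Since $\mathbb P(\langle a,G_2\rangle<-1)\le\varepsilon$,
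$$\mathbb P(Z^i\in A_U)=\mathbb E\big[1[Z\in A_U]e^{\langle a,G_2\rangle-|a|^2/2}\big]\ge e^{-3/2}\big(\mathbb P(Z\in A_U)-\varepsilon\big).$$
Summing over $i$ gives $\mathbb P(Z\in A_U)\le20/n_0$. ∎

### A.3 Levels above two

Fix $b\in[2,\ell+1]$, and take
$$\rho=\Lambda^{-4},\qquad\gamma=1/\Lambda,\qquad\kappa=1/b,\qquad U=[b,b+\rho].$$
The central inequality is
$$(1-bv)_+\,\phi_s(b-v)\le\phi(b)\qquad(v\in\mathbb R,\ 0<s\le1). \tag{7}$$
To prove it we may suppose that $v<1/b$. Then $b-v>1$, so $\phi_s(b-v)\le\phi(b-v)\le\phi(b)e^{bv}$. Now use $(1-x)e^x\le1$.

Write $G=a_0G_0+G_1/\Lambda+\delta G_2$, where the $G_i$ are independent standard Gaussian vectors and $a_0^2=1-\Lambda^{-2}-\delta^2$. For a given $I\subset J$ put
$$y_j=\langle\theta_j,a_0G_0+P_IG_1/\Lambda\rangle,\qquad s_j=\sigma_j/\Lambda,\qquad\xi_j=\langle\theta_j^I,G_1\rangle/\sigma_j.$$
When $\sigma_j=0$, take $\xi_j=-\xi_{-j}$ to be an auxiliary independent standard normal variable.

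**Claim.** *Outside an event of probability $\varepsilon$, every $I\subset J$ admits a vector $\mathbf e$, determined by $(G_0,P_IG_1)$, with $|\mathbf e|\le2\Lambda^2\sqrt{|I|+1}$ and*
$$\sum_{j\text{ free}}\frac{(1-bv_j)_+\phi_{s_j}(b-y_j)}{g(b)}+\sum_{j\text{ rigid}}1[v_j<1/b]\,\phi_{1/\Lambda}(b-y_j)\le1+\frac4\Lambda. \tag{8}$$

*Proof.* Fix $I$, and put $i=|I|+1$ and $R=\Lambda^2\sqrt i$. The vectors $W=P_I(a_0G_0+G_1/\Lambda)$ and $\Gamma=G_0-P_IG_0$ are independent, and $y_j=\langle\theta_j,W+a_0\Gamma\rangle$. Gaussian concentration gives $\mathbb P(|W|>R)\le e^{-\Lambda i}$. Condition on a value of $W$ with $|W|\le R$.

We look for $\mathbf e=W+a_0a$, with $a\in\ker P_I$ and $|a|\le R$. The left side of (8), divided by $1+1/\Lambda$, then has the form $\sum_jw_j(a)F_j(\Gamma)$.

If $\Gamma$ is given the law $N(a,V)$ with $V\preceq\mathrm{Id}$, then $y_j$ has mean $v_j$ and variance at most $a_0^2\sigma_j^2$. For free $j$, the expectation of $\phi_{s_j}(b-y_j)$ is therefore $\phi_s(b-v_j)$ for some $s\le1$. By (7), the first sum in (8) has expectation at most one. The second has expectation at most $2d\,\phi_{\sqrt2/\Lambda}(3/2)\le1/\Lambda$. This verifies the first hypothesis of Lemma A.3. The second holds with $A=e^\Lambda$, because
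$$(1+2bR)\Lambda^2/\phi(b)+2d\Lambda\le e^\Lambda.$$

Apply the lemma with $\vartheta=1/\Lambda$ and $r=\lceil2\Lambda^2i\rceil$. Each of its two error terms is at most $e^{-\Lambda i}$, and $(1+1/\Lambda)(1+2/\Lambda)\le1+4/\Lambda$. Summing over $I$, the failure probability is at most $\sum_{i\ge1}3(2d)^{i-1}e^{-\Lambda i}\le\varepsilon$. ∎

We now choose $I$ using $G_0$. Let
$$\mathcal C=\{j\in J:a_0\langle\theta_j,G_0\rangle\ge b-3\ell/\Lambda\}.$$
The bound $1-\Phi(x)\le\phi(x)$ for $x\ge1$ gives $\mathbb E|\mathcal C|\le g(b-3\ell/\Lambda)\le2g(b)$. Apply Lemma A.1 with $D=\Lambda^{-15}\varepsilon g(b)/2$, breaking ties by a fixed rule. Then $\mathbb E|I|\le4\Lambda^{15}/\varepsilon$.

Condition on $(G_0,P_IG_1)$. Since $I$ depends only on $G_0$, the conditional law of $Z$ has the form required in Proposition A.4. Outside probability $2\varepsilon$, the Claim supplies $\mathbf e$ and we have $\max_j|\langle P_I\theta_j,G_1\rangle|\le\ell$. Let $\mathcal S$ be the set of free indices in $\mathcal C$. Note that $g(b)\le(1+1/\Lambda)g(u)$ on $U^+$.

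*Condition (a)* follows from Lemma A.1 and the choice of $D$.

*Condition (b).* If $j\notin\mathcal C$, then $y_j\le b-2\ell/\Lambda$, while $\ell s_j\le\ell/\Lambda$. If $j$ is rigid and $v_j<\kappa$, then (8) gives $\phi_{1/\Lambda}(b-y_j)\le2$. This forces $|b-y_j|>1/\Lambda$, while $\ell s_j\le\ell/\Lambda^2$. In both cases $\operatorname{dist}(y_j,U^+)>\ell s_j+\rho$.

*Condition (c).* For $j\in\mathcal S$ we have $s_j\ge\Lambda^{-2}$, and $u-x_j$ differs from $b-y_j$ by at most $3\rho$. Thus
$$\tilde\phi_{s_j}(u-x_j)\le\exp\Big(\frac{3\rho\ell}{s_j}+\frac{9\rho^2}{2s_j^2}\Big)\phi_{s_j}(b-y_j)\le(1+1/\Lambda)\phi_{s_j}(b-y_j).$$
Also $\kappa-v_j+\gamma|\kappa-v_j|\le(1+\gamma)\kappa(1-bv_j)_+$. By (8), the sum in (c) is at most $(1+1/\Lambda)^3(1+4/\Lambda)\kappa g(u)\le(1+\eta/4)\kappa g(u)$.

Proposition A.4 and Jensen's inequality now give
$$\mathbb P(Z\in A_U)\le2\varepsilon+b\Lambda^5\varepsilon\big(1+2\Lambda^2\sqrt{\mathbb E|I|+1}\big)\le\Lambda^{16}\varepsilon^{1/2}.$$
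At most $\Lambda^5$ such intervals cover $[2,\ell+1]$. Their total contribution to (4) is at most
$$\Lambda^{21}\varepsilon^{1/2}. \tag{9}$$

### A.4 Levels below two

Inequality (7) fails at small levels, so here we use the symmetry between $j$ and $-j$. Let $U\subset[\eta,2]$ and $0<\iota\le\Lambda^{-2}$, and take
$$\kappa=\iota^2/\Lambda,\qquad\gamma=\iota/\Lambda^2,\qquad\rho=\iota^2/\Lambda^2.$$
Then $U^+\subset[\eta/2,3]$. Lemma A.1, with $\mathcal C=J$ and $D=\Lambda^{-10}\gamma^5\varepsilon g(3)$, gives a non-random $I$ with
$$\sqrt{|I|}\le16\Lambda^{10}\iota^{-5/2}\varepsilon^{-1/2}.$$

Write $G=a_1G_1+\delta G_2$ with $a_1^2=1-\delta^2$, and condition on $\mathbf e=a_1P_IG_1$. We obtain the representation of Proposition A.4 with $y_j=v_j=\langle\theta_j,\mathbf e\rangle$ and $s_j=a_1\sigma_j$. Let $\mathcal S$ be the set of all free indices. Condition (a) holds by construction. Condition (b) holds because $\eta/2-\kappa>\ell/\Lambda+\rho$.

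To check (c), consider a free pair $\{j,-j\}$, labelled so that $y_j\ge0$. Put $p_\pm=\tilde\phi_{s_j}(u\mp x_j)$. The pair contributes at most
$$\big(\kappa+\gamma(\kappa+y_j)\big)(p_++p_-)-y_j(p_+-p_-). \tag{10}$$

Suppose that $y_j\ge\iota$. Then $x_j\ge\iota/2$ and $p_+\ge e^{2ux_j}p_-\ge e^{\eta\iota/2}p_-$. The truncation preserves this inequality because $|u-x_j|\le u+x_j$. Thus $p_+-p_-\ge(\eta\iota/5)(p_++p_-)$. Since $\kappa+\gamma(\kappa+y_j)\le3\iota y_j/\Lambda$, expression (10) is non-positive.

Suppose instead that $y_j<\iota$. Either $x_j\ge0$, in which case $p_+\ge p_-$, or else $y_j\le\rho$. In both cases (10) is at most $(1+3/\Lambda)\kappa(p_++p_-)$. The arguments $z=u\mp x_j$ satisfy $z\ge\eta/4$ and $\phi(z)\le e^{6\iota}\phi(u)$. We have $\phi_s(z)\le\phi(z)/s$ for $s\le1$, and $\phi_s(z)\le\phi(z)$ if moreover $z\ge1$. Consequently
$$p_\pm\le(1+2/\Lambda)\phi(u)\qquad\text{if }s_j\ge1-1/\Lambda\text{ or }u\ge1+2\iota. \tag{11}$$

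Call the pair exceptional if $|y_j|<\iota$ and $s_j<1-1/\Lambda$. For such a pair $p_\pm\le\phi(1)/z\le1/\eta$, so it contributes at most $4\kappa/\eta$. If there are at most $d/\Lambda^2$ exceptional pairs, the sum in (c) is therefore at most $(1+7/\Lambda)\kappa g(u)$, and (c) holds.

When $s_j<1-1/\Lambda$, the variance $1-\delta^2-s_j^2$ of $y_j$ is at least $1/\Lambda$. Each pair is thus exceptional with probability at most $\iota\sqrt\Lambda$. By Markov's inequality, (c) fails with probability at most $\Lambda^3\iota$. Proposition A.4 and $\mathbb E|\mathbf e|\le\sqrt{|I|}$ give
$$\mathbb P(Z\in A_U)\le\Lambda^3\iota+\Lambda^{15}\iota^{-13/2}\varepsilon^{1/2}. \tag{12}$$

For the first assertion of the theorem take $U=[\eta,2]$ and $\iota=\varepsilon^{1/15}$. We may assume that $\iota\le\Lambda^{-2}$, since otherwise the assertion is trivial. It then follows from (4), (9) and (12).

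If $t_K\le0.3$, every $u_k$ exceeds $1.03$. Take $U=[1.03,2]$ and $\iota=\Lambda^{-2}$. Now (11) applies to every pair with $y_j<\iota$, so (c) always holds and the first term of (12) is absent. The second term equals $\Lambda^{28}\varepsilon^{1/2}$, which proves the second assertion. ∎

## B Consistency of the bootstrap in the linear model

### B.1 A central limit theorem for boundary crossing

We combine Theorem 3.1 with Lindeberg's method and a smooth maximum, as used by Chernozhukov et al. (2013).

**Proposition B.1.** *Let $W=\sum_iW_i$ be a sum of independent centred vectors in $\mathbb R^d$, and let $\tilde W_i$ be centred Gaussian with the covariance of $W_i$. Let $Z$ be centred Gaussian with unit variances, and let $W'$ be a further random vector. Suppose that each of*
$$\max_{j,k}|\operatorname{cov}(W)_{jk}-\operatorname{cov}(Z)_{jk}|,\qquad\sum_i\mathbb E\big(\|W_i\|_\infty^3+\|\tilde W_i\|_\infty^3\big),\qquad\mathbb P\Big(\max_j\big||W_j'|-|W_j|\big|>\omega\Big)$$
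*is at most $\omega$. There are universal $C,c>0$ such that every boundary with $s_d(t)\le1-\eta$ satisfies*
$$|\mathbb P(M_t(W')\ge0)-\mathbb P(M_t(Z)\ge0)|\le(C\log(2d)/\eta)^C\omega^c.$$

*Proof.* Assume that $K\le d$ and $\eta\le1/2$. Put $\beta=\omega^{-1/10}$, $A=\sqrt\beta$ and $\gamma=3\log(2d\beta)/\beta$. We may assume that $\beta\ge4$ and $10A\gamma\le\eta$, since otherwise the bound is trivial for suitable constants.

First suppose that $t_k\ge k/(Ad)$ for all $k$. We use $J$, $N_z$ and $u_k$ from Appendix A. Let $\psi(x)=1/(1+e^{-x})$, and for $|y|\le\eta/2$ define
$$\tilde N_z(u)=\sum_{j\in J}\psi(\beta(z_j-u)),\qquad F_y(z)=\frac1\beta\log\sum_{k\le K}\Big(\frac{\tilde N_z(u_k+y)}k\Big)^\beta.$$
For $u>\gamma$,
$$\big(1-1/(2\beta)\big)N_z(u+\gamma)\le\tilde N_z(u)\le N_z(u-\gamma)+1/\beta.$$
Thus $M_t(z)\ge y+\gamma$ implies $F_y(z)\ge-1/\beta$.

Conversely, if $F_y(z)\ge-2/\beta$, then some $k$ satisfies $N_z(u_k+y-\gamma)\ge k':=\lceil(1-\gamma)k\rceil$. Here $t_{k'}\ge t_k-\gamma k/d\ge(1-A\gamma)t_k$. By (1), $u_{k'}\le u_k+2A\gamma$, and hence $M_t(z)\ge y-3A\gamma$.

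Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,-2]$ and one on $[-1,\infty)$. The function $\Psi=\chi(\beta F_y)$ satisfies
$$1[M_t\ge y+\gamma]\le\Psi\le1[M_t\ge y-3A\gamma].$$

Measure a derivative tensor by the sum of the absolute values of its entries. Since $|\psi^{(r)}|\le\psi$ for $r\le3$, the $r$th derivative of $\log\tilde N_z(u)$ in $z$ has size at most $C\beta^r$. The $r$th derivative of $x\mapsto\beta^{-1}\log\sum_ke^{\beta x_k}$ has size at most $C\beta^{r-1}$. By the chain rule, that of $\Psi$ has size at most $C\beta^{3r}$.

Replace the $W_i$ one at a time by independent $\tilde W_i$. By Taylor's theorem this changes $\mathbb E\Psi$ by at most $C\beta^9\omega$. Gaussian interpolation between $\sum_i\tilde W_i$ and $Z$ costs a further $C\beta^6\omega$. Hence $|\mathbb E\Psi(W)-\mathbb E\Psi(Z)|\le C/\beta$.

Outside probability $\omega$ we have $|M_t(W')-M_t(W)|\le\omega$. Taking $y=-\omega-\gamma$ and then $y=\omega+3A\gamma$ gives
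$$|\mathbb P(M_t(W')\ge0)-\mathbb P(M_t(Z)\ge0)|\le C/\beta+\mathbb P(|M_t(Z)|\le5A\gamma).$$
Theorem 3.1 gives the required bound, with powers of $\log\beta$ absorbed by decreasing $c$.

For a general $t$, put $t_k'=k/(Ad)$. The case just proved applies to $t'$ and to $t\vee t'$. The crossing events of $t$ and $t\vee t'$ differ only when $t'$ is crossed. For $Z$ this has probability at most $(1+\log d)/A$, by Hommel's (1983) inequality for arbitrarily dependent uniform $p$-values. For $W'$ the same bound holds up to the error already obtained. ∎

### B.2 Proof of Theorem 3.4

By scale invariance take $\sigma(v)=1$. Write $\varrho$ for the correlation function of $E_1$, and put $\ell_n=\log(mn)$. We may assume that $\ell_n^{C}L^2h$ is small for a large $C$. Since $h\ge p/n$, we then have $p\le n/2$.

Each row of $P$ has norm at most $\sqrt h$. Sub-Gaussian tail bounds and Bernstein's inequality give an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $i,v,v'$,
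$$|E_i(v)|\le C\sqrt{\ell_n},\qquad|(PE(v))_i|\le C\sqrt{h\ell_n},\qquad\big|n^{-1}\langle E(v),E(v')\rangle-\varrho(v,v')\big|\le C\sqrt{\ell_n/n}.$$
On $\mathcal E$ the residuals are bounded by $C\sqrt{\ell_n}$. Their empirical covariances are within $C\sqrt{h\ell_n}$ of $\varrho$, and every $\hat\sigma(v)^2$ is within the same distance of one. They have empirical mean zero by Assumption 1a.

Consider the summands
$$W_i=(a_{l,i}E_i(v))_{(l,v)\in\mathcal N},\qquad W_i^b=(a_{l,i}E_i^b(v))_{(l,v)\in\mathcal N},$$
the latter under $\mathbb P^*$ on $\mathcal E$. The sum $W$ has the covariance of $Z_{\mathcal N}$, and that of $W^b$ differs from it by at most $C\sqrt{h\ell_n}$ in each entry. As $a_l=Pa_l$, we have $|a_{l,i}|\le\sqrt h$, so $\sum_i\max_l|a_{l,i}|^3\le L\sqrt h$. In both cases the third-moment sum in Proposition B.1 is therefore at most $C\ell_n^{3/2}L\sqrt h$.

By Hoeffding's inequality, outside conditional probability $1/n$,
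$$\|W^b\|_\infty\le C\ell_n,\qquad\max_v|\hat\sigma^b(v)^2-1|\le C\ell_n^{3/2}\sqrt h.$$
Also $\|W\|_\infty\le C\ell_n$ outside probability $1/n$. Hence the null coordinates of $T$ and $T^b$ are within $C\ell_n^{5/2}\sqrt h$ of $W$ and $W^b$, outside probability $2/n$ in each case.

It remains to account for the $t$-distribution. A statistic of absolute value $x$ has $p$-value $\mathbb EQ(xR)$, where $R^2\sim\chi^2_{n-p}/(n-p)$ and $\mathbb P(|R-1|>n^{-1/4})\le2e^{-c\sqrt n}$. For $x\le C\ell_n$, (1) shows that the logarithm of this $p$-value is within $C\ell_n^2n^{-1/4}$ of $\log Q(x)$. By (1) again, its image under $Q^{-1}$ is within $C\ell_n^2n^{-1/4}$ of $x$.

Let $W'$ be the vector of null $p$-values transformed by $Q^{-1}$. Proposition B.1 applies to the observed and to the bootstrap statistics with $\omega=C\ell_n^3(L^2h)^{1/4}$. The event $\mathcal E$ does not depend on $t$, so both assertions follow. ∎

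## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

If $H\supset\mathcal N$, then $f_H\le f_{\mathcal N}$ and $\lambda^*(H)\le\lambda^*(\mathcal N)$. It is therefore enough to treat $H=\mathcal N$.

Put $F(\lambda)=\Pi(t(\lambda))$ and $F(0)=0$. This function is continuous on $[0,\bar\lambda]$, because each Gaussian $p$-value is uniform. Write $S=f_{\mathcal N}(T)$, and let $F^*$ be the conditional distribution function of $f_{\mathcal N}(T^b)$. By Theorem 3.4, the distribution function of $S$ is within $\Delta$ of $F$ on $[0,\bar\lambda]$. The same holds for $F^*$ on an event of probability at least $1-\Delta$.

The bootstrap order statistic can be represented as $\inf\{x:F^*(x)\ge U\}$, where $U\sim\mathrm{Beta}(\lceil\alpha B\rceil,B+1-\lceil\alpha B\rceil)$ is independent of the data. On the event above,
$$\{S\le\bar\lambda,\ F(S)<U-\Delta\}\subset\{S\le\lambda^*(\mathcal N)\}\subset\{S\le\bar\lambda,\ F(S)\le U+\Delta\}.$$
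By continuity of $F$, the probability of $\{S\le\bar\lambda,F(S)\le x\}$ is within $\Delta$ of $x_+\wedge F(\bar\lambda)$, and likewise with a strict inequality. Thus
$$\big|\mathbb P(S\le\lambda^*(\mathcal N))-\mathbb E[U\wedge F(\bar\lambda)]\big|\le3\Delta.$$
The two assertions follow from $\mathbb EU=\lceil\alpha B\rceil/(B+1)$ and $\mathbb E|U-\alpha|\le B^{-1/2}$. ∎

### C.2 Proof of Theorem 4.2

We use the argument of Blanchard et al. (2020). Suppose that $f_{\mathcal N}(T)>\lambda^*(\mathcal N)$. Every null $p$-value then exceeds $t_1(\lambda^*(H))$ for every $H\supset\mathcal N$. By induction, each $H_j$ contains $\mathcal N$. Hence $\hat\lambda\le\lambda^*(\mathcal N)<f_{\mathcal N}(T)$, and (2) holds. Theorem 4.1 bounds the probability of the complementary event. ∎

### C.3 Proof of Theorem 4.3

Choose $s'\in(1\vee\tau s,s)$ and put $\lambda_0=s'/s$. Choose $q\in(0,1)$ with $\vartheta:=1/((1-q)s')<1$. Let the design be a single column of ones, with $\beta=0$. The noise coordinates are standard normal. The first $\lfloor qm\rfloor$ are identical, and the others are independent of these and of each other.

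Put $K=\lfloor m(q+(1-q)\tau)\rfloor$ and
$$t_k^0=\big(\tau-s'(K-k)/m\big)\vee t_{\min},\qquad t_k(\lambda)=\lambda t_k^0/\lambda_0.$$
Here $t_{\min}\in(0,1/m)$ is so small that, with probability tending to one, no $p$-value of the data or of a given resample is below $t_{\min}/\lambda_0$. Ranks with $t_k^0=t_{\min}$ can then be ignored. For large $n$ we have $s'K/m>\tau$, so the slope is at most $s$. The calibration statistic equals $\lambda_0\min_kp_{(k)}/t_k^0$ when this is at most one.

*Step 1: the $p$-values of one resample.* Let $w_i$ be the number of times subject $i$ is drawn, and put $r^2=n^{-1}\sum_i(w_i-1)^2$. Then $nr^2$ is Pearson's statistic for $n$ observations in $n$ equiprobable cells, so $\sqrt n(r^2-1)$ converges in distribution to $N(0,2)$ (Morris, 1975). Condition on $w$, and restrict to $\max_iw_i\le\log n$ and $1/2\le r\le2$, which hold with probability tending to one.

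At a given coordinate $T^b=rN/\hat\sigma^b$, where $N$ is the component of $E$ along the unit vector proportional to $(w_i-1)_i$, and
$$(\hat\sigma^b)^2=n^{-1}\sum_iw_iE_i^2-\Big(n^{-1}\sum_iw_iE_i\Big)^2.$$
Obtain $E'$ from $E$ by replacing this component with an independent copy, and put $R=n^{-1}\sum_iw_iE_i'^2$. Then $R$ is independent of $N$, with mean one and variance at most $2\log n/n$. Expanding the squares and using normal tail bounds gives $|(\hat\sigma^b)^2-R|\le C\log^2n/n$ outside probability $C/n$.

The first two derivatives of $y\mapsto Q(u\sqrt y/r)$ are bounded on $[1/2,2]$, uniformly in $u\ge0$. Taylor's theorem therefore gives
$$\mathbb P(|T^b|\ge u\mid w)=Q(u/r)+O(\log^2n/n).$$
The same expansion shows that the two-sided $t_{n-1}$ tail is $Q(u)+O(1/n)$.

Let $p_0$ be the common $p$-value of the identical coordinates. Put $a(x)=2u\phi(u)/x>0$, where $u=Q^{-1}(x)$. The other coordinates are i.i.d. given $w$, and $m=n^2$. The Dvoretzky–Kiefer–Wolfowitz inequality thus yields, uniformly on compact subsets of $(0,1)$,
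$$\frac{|\{j:p_j\le x\}|}m=q\,1[p_0\le x]+(1-q)x\big(1+a(x)(r-1)\big)+o_{\mathbb P}(n^{-1/2}). \tag{13}$$
For the observed data the independent $p$-values are exactly uniform, so (13) holds with $r=1$.

*Step 2: the calibration statistic.* For the ranks that remain,
$$k/m=q+(1-q)x_k+O(1/m),\qquad x_k=\tau-\vartheta(\tau-t_k^0)\in[(1-\vartheta)\tau,\tau].$$
By (13), $p_{(k)}\ge x_k\big(1-a(x_k)(r-1)-o_{\mathbb P}(n^{-1/2})\big)$, uniformly in $k$. Moreover
$$x_k/t_k^0\ge1+(1-\vartheta)(\tau-t_k^0),\qquad|a(x_k)-a(\tau)|\le C(\tau-t_k^0).$$
Hence $\min_kp_{(k)}/t_k^0\ge1-a(\tau)(r-1)-o_{\mathbb P}(n^{-1/2})$.

Fix $\zeta>0$. On $\{p_0<\tau-\zeta\}$, (13) shows that this lower bound is attained at $k=K$, so
$$f_{\mathcal H}=\lambda_0\big(1-a(\tau)(r-1)\big)+o_{\mathbb P}(n^{-1/2}). \tag{14}$$
On $\{p_0>\tau+\zeta\}$ the identical coordinates do not contribute to (13) near $\tau$. Ranks with $t_k^0$ close to $\tau$ then have $p_{(k)}$ bounded away from $\tau$ from above, and the other ranks have $x_k/t_k^0$ bounded away from one. On this event $f_{\mathcal H}$ exceeds $\lambda_0$ by a positive constant, outside probability $o(1)$.

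*Step 3: comparison with the bootstrap quantile.* Consider the data and two resamples, with weights $w^1,w^2$. The vectors $w^1-1$ and $w^2-1$ are orthogonal to the constant vector, and the cosine of their angle tends to zero in probability. Conditioning on the weights shows that the three $p$-values $p_0,p_0^1,p_0^2$ are asymptotically independent and uniform. They are also asymptotically independent of $\sqrt n(r_1-1)$ and $\sqrt n(r_2-1)$, which have independent, centred, non-degenerate normal limits.

Let $I_b=1[f_{\mathcal H}(T^b)<f_{\mathcal H}(T)]$. By Step 2, on $\{p_0<\tau\}$ this indicator equals $1[p_0^b<\tau,\ r_b>1]$ outside probability $o(1)$. Given $p_0<\tau$, the pair $(I_1,I_2)$ therefore converges to two independent Bernoulli variables with mean $\tau/2$. By exchangeability of the resamples,
$$\mathbb E\Big[1[p_0<\tau]\Big(\frac1B\sum_{b=1}^BI_b-\frac\tau2\Big)^2\Big]\le\frac1B+o(1),$$
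where the last term does not depend on $B$.

Since $\tau/2<\alpha$, on $\{p_0<\tau\}$ fewer than $\lceil\alpha B\rceil$ bootstrap values lie below $f_{\mathcal H}(T)$, outside probability $o(1)$ as $n,B\to\infty$. On the same event $f_{\mathcal H}(T)\to\lambda_0<1$ by (14). Thus $f_{\mathcal H}(T)\le\lambda^*(\mathcal H)$ with probability at least $\tau-o(1)$. ∎
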